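# The Exact Number of Copositivity Conditions Needed to Describe All Quadratic Constraints for Repeated ReLU

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many copositivity conditions, and of which orders, are needed to describe the complete set of quadratic constraints (QCs) for the repeated ReLU. Vahedi Noori, Hu, Dullerud and Seiler described this set, for $n$ neurons, by $2^n$ conditions of order $n$. We show that for $n\ge5$ no smaller number of such conditions suffices, even if auxiliary variables and linear matrix inequalities (LMIs) of any size are free. More generally, conditions of orders $k_1,\dots,k_N$ suffice if and only if $\sum_{k_j\ge n}2^{k_j-n}\ge2^n$. The lower bound persists when each copositive cone is replaced by an arbitrary closed convex semialgebraic cone of the same dimension. In particular, the copositive cone of order $n\ge5$ cannot be built from LMIs and such cones of lower dimension. We also show that the complete set of incremental QCs has an LMI description if and only if $n\le2$. The main result extends to leaky ReLU and to groupwise Householder and MaxMin activations. Finally, every class of QCs whose description violates the bound is strictly conservative on some member of an explicit family of systems.

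## I. Introduction

This paper studies how economically the quadratic constraints (QCs) satisfied by a nonlinearity can be written down. A QC-based stability or performance test searches over a convex set of matrices [2]. The test improves as this set grows, and its cost depends on how the set is described.

Our subject is the repeated ReLU with $n$ neurons. Useful classes of QCs for it appear in [3], [4]. Vahedi Noori et al. [1] identified the complete set $\mathcal M_c$ and described it by $2^n$ copositivity conditions of order $n$. They also described the complete set $\mathcal M_c^{inc}$ of incremental QCs by conditions of order $2n$. Such descriptions have since been used for reachability analysis [5], sector-bounded nonlinearities [6] and slope-restricted nonlinearities [7]. Copositivity is intractable in general, so it is natural to ask whether some of these conditions can be traded for smaller ones or for LMIs.

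Copositivity of order at most four is an LMI condition [8]. Scheiderer [9] showed that some convex semialgebraic sets have no LMI description. Bodirsky, Kummer and Thom [10] proved this for the copositive cones of order at least five; see [11] for an extension. It follows that $\mathcal M_c$ needs at least *one* constraint other than an LMI when $n\ge5$. To our knowledge, this is the best lower bound available when LMIs are free. It does not exclude a single condition of order five. Averkov [12] and Saunderson [13] bound the size of the individual cones in a description, but their obstruction disappears once arbitrarily large LMIs are allowed.

This paper makes four contributions.

1. For $n\ge5$, the set $\mathcal M_c$ can be described by LMIs and copositivity conditions of orders $k_1,\dots,k_N$ if and only if
$$\sum_{j:\,k_j\ge n}2^{k_j-n}\ \ge\ 2^n \tag{1}$$
(Theorem 2). Thus the least number of conditions of order $k$ is exactly $2^{2n-k}$ for $n\le k\le2n$. No finite number suffices for $k<n$.
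2. We solve the same problem for arbitrary closed convex semialgebraic cones of prescribed dimensions (Theorem 1). As a consequence, the copositive cone of order $n\ge5$ has no description by LMIs and such cones of lower dimension (Corollary 1). This strengthens the result of [10].
3. For $n\ge3$, a description of $\mathcal M_c^{inc}$ by LMIs and copositivity conditions needs a condition of order at least $n+2$ (Theorem 3). For $n\le2$, LMIs suffice.
4. Criterion (1) also governs other piecewise linear activations (Section IV). It remains necessary for any subset of $\mathcal M_c$ that gives the same gain bounds as $\mathcal M_c$ (Section V).

The sufficiency of (1) follows quickly from a completion theorem of Hogben, Johnson and Reams [14]. The main work is the necessity. We take from [10] the idea of applying extreme diagonal scalings to the Horn form, which produces sums of monomials with rational exponents. The new step is to follow the cones that are not semidefinite through this limit. A cone of dimension $r$ leaves at most $r$ monomials, while a cone that helps on an activation pattern must leave every quadratic monomial of that pattern. Counting monomials gives (1). Section VI illustrates the count for five neurons.

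## II. Background

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $\mathbb S^n$ for the real symmetric $n\times n$ matrices. The cone $COP^k$ consists of all $A\in\mathbb S^k$ with $t^\top At\ge0$ on $\mathbb R^k_{\ge0}$. It has *order* $k$ and dimension $\binom{k+1}2$. The principal submatrix of $Q$ on an index set $J$ is $Q[J]$. A *scaling* is a diagonal matrix with positive diagonal.

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. We use three standard facts [15]:

- First-order definitions over semialgebraic sets give semialgebraic sets.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- The graph of a scalar semialgebraic function lies in the zero set of a nonzero polynomial.

A *signomial* is a finite sum $\sum_\alpha c_\alpha t^\alpha$ on $\mathbb R^m_{>0}$, where $\alpha\in\mathbb Q^m$ and $t^\alpha=\prod_at_a^{\alpha_a}$. The coefficients may be vectors, and they are uniquely determined by the function. The number of *terms* is the number of $\alpha$ with $c_\alpha\ne0$. Squares and inequalities of vectors are taken entrywise.

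### B. QCs for ReLU

The repeated ReLU is $\Phi(v)_i=\max(v_i,0)$ for $v\in\mathbb R^n$. The complete set $\mathcal M_c$ consists of all $M\in\mathbb S^{2n}$ such that
$$\begin{bmatrix}v\\w\end{bmatrix}^\top M\begin{bmatrix}v\\w\end{bmatrix}\ge0\quad\text{whenever }w=\Phi(v).$$
The set $\mathcal M_c^{inc}$ is defined by the same inequality for all pairs $(v,w)=(\bar v-\hat v,\ \Phi(\bar v)-\Phi(\hat v))$.

We work in the coordinates $x=(x_+,x_-):=(w,\,w-v)$, in which the graph of $\Phi$ is
$$\Gamma:=\{x\in\mathbb R^{2n}_{\ge0}:\ x_ix_{n+i}=0\ \text{ for all } i\in[n]\}.$$
A *pattern* is a set $\sigma\subset[2n]$ that contains exactly one of $i$ and $n+i$ for each $i\in[n]$. Let $\Sigma$ be the set of all $2^n$ patterns. Then $\Gamma$ is the union of the nonnegative orthants supported on the patterns. The change of coordinates therefore takes $\mathcal M_c$ to
$$\mathcal Q_c:=\{Q\in\mathbb S^{2n}:\ Q[\sigma]\in COP^n\ \text{ for all }\sigma\in\Sigma\}.$$
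This is Theorem 1 of [1].

### C. Descriptions With Auxiliary Variables

From now on, a *cone of dimension $r$* means a closed convex semialgebraic cone in $\mathbb R^r$.

**Definition 1.** A set $\mathcal Q\subseteq\mathbb S^m$ has a *description over* the cones $K_1,\dots,K_N$ if there are affine maps $L_0,\dots,L_N$ such that
$$\mathcal Q=\{Q:\ \exists y\ \text{ with } L_0(Q,y)\succeq0\text{ and }L_j(Q,y)\in K_j\text{ for } j\in[N]\}.$$
The size of the LMI and the length of $y$ are finite but unrestricted. The case $N=0$ is an *LMI description*.

Linear equations can be included in the LMI. Hence linear images and preimages of $\mathcal Q$ have descriptions over the same cones. In particular, $\mathcal M_c$ and $\mathcal Q_c$ are interchangeable.

The next lemma turns a description into a decomposition of functions. It is a version of the factorization theorem of Gouveia, Parrilo and Thomas [16], with semialgebraic factors in the spirit of [9].

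**Lemma 1.** Let $\mathcal Q\ne\emptyset$ have a description over cones of dimensions $r_1,\dots,r_N$. Suppose $x^\top Qx\ge0$ for all $Q\in\mathcal Q$ and all $x$ in a semialgebraic set $\Omega$. Then there are finite-dimensional spaces $V,W_1,\dots,W_N$ of semialgebraic functions on $\Omega$, with $\dim W_j\le r_j$, and an integer $s$ with the following property. For all $Q\in\mathcal Q$ and $Y\succeq0$, the function $x^\top(Q+Y)x$ on $\Omega$ has the form
$$\sum_{l=1}^sg_l^2+\sum_{j=1}^Np_j,\qquad g_l\in V,\quad p_j\in W_j,\quad p_j\ge0. \tag{2}$$

*Proof.* See Appendix A. ∎

## III. Minimal Descriptions of the Complete Sets

### A. Limits Under Scaling

The spaces in Lemma 1 can be complicated. However, if they serve all scalings of one function, then they can be replaced by spaces of signomials.

**Lemma 2.** Let $V,W_1,\dots,W_N$ be finite-dimensional spaces of semialgebraic maps $\mathbb R^m_{>0}\to\mathbb R^\ell$. Fix $s$ and maps $q,q':\mathbb R^m_{>0}\to\mathbb R^\ell$. Suppose that $t\mapsto q(St)+\eta q'(St)$ has the form (2) for every scaling $S$ and every $\eta>0$. Then
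$$q=\sum_{l=1}^s\bar g_l^{\,2}+\sum_{j=1}^N\bar p_j, \tag{3}$$
where all $\bar g_l$ and $\bar p_j$ are signomials, $\bar p_j\ge0$, and $\bar p_j$ has at most $\dim W_j$ terms.

*Proof.* Choose $\omega\in\mathbb R^m$ with entries linearly independent over $\mathbb Q$. Distinct exponents $\alpha\in\mathbb Q^m$ then have distinct *weights* $\omega^\top\alpha$. Put
$$t_\epsilon:=(\epsilon^{\omega_1}t_1,\dots,\epsilon^{\omega_m}t_m).$$
Say that a condition holds *eventually* if, for every $t\in\mathbb R^m_{>0}$, it holds at $t_\epsilon$ for all small $\epsilon>0$. The threshold for $\epsilon$ may depend on $t$. A nonzero polynomial eventually has the sign of its coefficient of least weight. Hence every semialgebraic condition either holds eventually or fails eventually.

*Step 1: Leading terms.* Let $f$ be a scalar semialgebraic function that is not eventually zero. It is then eventually nonzero. We claim that there are $\alpha\in\mathbb Q^m$ and $c\ne0$ with
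$$\lim_{\epsilon\to0}\ \epsilon^{-\omega^\top\alpha}f(t_\epsilon)=c\,t^\alpha\quad\text{for all }t. \tag{4}$$

Take a polynomial relation $\sum a_{i\beta}t^\beta f(t)^i=0$ with $\kappa\ge1$ nonzero coefficients. Wherever $f\neq0$, the $\kappa$ summands are nonzero and add up to zero. So the two largest moduli are within a factor $\kappa$ of each other. There are finitely many pairs of summands, so one fixed pair $(i,\beta)\ne(i',\beta')$ is within this factor eventually.

We have $i\ne i'$, since otherwise the ratio of the two moduli would tend to $0$ or $\infty$ along $t_\epsilon$. Put $\alpha=(\beta'-\beta)/(i-i')$. Then $|f(t)t^{-\alpha}|$ eventually lies between two positive constants. Define
$$c:=\sup\{a\in\mathbb R:\ f(t)t^{-\alpha}\ge a\text{ eventually}\}.$$
For each $\delta>0$ we eventually have $c-\delta\le f(t)t^{-\alpha}<c+\delta$. This gives $c\ne0$ and (4).

The claim extends to vector-valued $f$, with $c\in\mathbb R^\ell\setminus\{0\}$, by taking the exponent of least weight among the entries. Call $ct^\alpha$ the *leading term* of $f$ and $o(f):=\omega^\top\alpha$ its weight. Set $o(f)=\infty$ if $f$ is eventually zero.

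*Step 2: Limits of a space.* Let $U$ be one of the spaces $V,W_j$. The sets $\{f\in U:o(f)\ge a\}$ are nested subspaces, so $o$ takes finitely many values on $U$. For each finite value $a$, the map $f\mapsto\lim\epsilon^{-a}f(t_\epsilon)$ is linear on $\{o\ge a\}$ and has kernel $\{o>a\}$. Choose a basis of each quotient $\{o\ge a\}/\{o>a\}$. This gives at most $\dim U$ elements $f_i\in U$ that span $U$ modulo $U_\infty:=\{o=\infty\}$ and have linearly independent leading terms.

Suppose that $u^\epsilon\in U$ along a sequence $\epsilon\to0$, and that $u^\epsilon(t_\epsilon)$ is bounded for each $t$. For fixed $t$ and small $\epsilon$, a basis of $U_\infty$ vanishes at $t_\epsilon$. Hence
$$u^\epsilon(t_\epsilon)=\sum_ia_i^\epsilon\ \epsilon^{-o(f_i)}f_i(t_\epsilon),$$
with scalars $a_i^\epsilon$ that do not depend on $t$.

Choose finitely many points $t$ on which the leading terms are linearly independent. By (4), the matrix of values of the maps $\epsilon^{-o(f_i)}f_i(t_\epsilon)$ at these points converges to a matrix of full column rank. So the $a_i^\epsilon$ are bounded. Along a subsequence, $u^\epsilon(t_\epsilon)$ therefore converges for every $t$ to a linear combination of the leading terms. This limit is a signomial with at most $\dim U$ terms.

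*Step 3: Limit of the decomposition.* Apply the hypothesis with $\eta=\epsilon$ and $S=\operatorname{diag}(\epsilon^{-\omega_a})$, and evaluate at $t_\epsilon$:
$$q(t)+\epsilon q'(t)=\sum_lg_l^\epsilon(t_\epsilon)^2+\sum_jp_j^\epsilon(t_\epsilon).$$
All summands are nonnegative, so each is bounded for fixed $t$. Apply Step 2 to the $s+N$ sequences $g_l^\epsilon$ and $p_j^\epsilon$ in turn. The limit is (3). ∎

### B. Rigidity of the Horn Form

For $n\ge5$, give index $i\in[n]$ the color $\pi(i)=\min(i,5)$. Define $H\in\mathbb S^n$ by
$$H_{ij}=\begin{cases}-1&\text{if }\pi(i)-\pi(j)\equiv\pm1\pmod5,\\ +1&\text{otherwise,}\end{cases}$$
and put $h_n(t):=t^\top Ht$. The form $h_5$ is the Horn form, which is copositive [17]. Since
$$h_n(t)=h_5(t_1,\dots,t_4,\ t_5+\dots+t_n),$$
the matrix $H$ is copositive for every $n\ge5$.

Part (b) below is the classical odd-cycle argument of [17], in the form given in [10, Example 3.4]. Part (a) extends its rigidity from squares to all nonnegative summands.

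**Lemma 3.** Let $m\ge n\ge5$. Let $p$ be a scalar signomial with $0\le p(t)\le h_n(t_1,\dots,t_n)$ on $\mathbb R^m_{>0}$.

(a) There is a number $c(p)$ such that, for all $i,j\in[n]$, the coefficient of $t_it_j$ in $p$ is $c(p)$ times its coefficient in $h_n$.

(b) If $p$ is the square of a signomial, then $c(p)=0$.

*Proof.* (a) Every exponent of $p$ lies in the convex hull of $2e_1,\dots,2e_n$, where the $e_i$ are standard basis vectors. Otherwise a generic separating vector $\theta$ has a unique maximizer $\alpha$ among the exponents of $p$, and $\theta^\top\alpha>2\max_{i\le n}\theta_i$. Then $|p|$ outgrows $h_n$ along $t_a=e^{\lambda\theta_a}$ as $\lambda\to\infty$. Thus $p$ extends continuously to the closed orthant, and setting a variable to zero deletes exactly the terms that contain it.

Call three distinct indices $(i,j,l)$ a *path* if $H_{ij}=H_{jl}=-1$. In that case $H_{il}=1$, and $h_n$ restricts to $(t_i-t_j+t_l)^2$. Any two indices lie on a common path, because their colors differ by $0$, $\pm1$ or $\pm2$ modulo 5 and every color occurs.

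Fix a path and set all other variables to zero. Substitute $t_a=u_a^\mu$, where $\mu$ is a common denominator of the exponents. Then $p$ becomes a homogeneous polynomial $P$ of degree $2\mu$ with
$$0\le P\le\psi^2\ \text{ on }\mathbb R^3_{>0},\qquad \psi:=u_i^\mu-u_j^\mu+u_l^\mu.$$
The complex projective curve $\psi=0$ is smooth, so $\psi$ is irreducible. The curve has infinitely many points with positive coordinates, and $P$ vanishes at all of them. Bézout's theorem gives $P=\psi P_1$.

We have $|P_1|\le|\psi|$ on $\mathbb R^3_{>0}$, first where $\psi\ne0$ and then everywhere by continuity. Hence $\psi$ also divides $P_1$. Comparing degrees gives $P=c\psi^2$ for a constant $c$.

This constant is the coefficient of $t_a^2$ in $p$ for each index $a$ on the path. Any two indices lie on a common path, so $c$ is the same for all paths. This proves (a).

(b) Let $p=g^2$. The argument at the start of (a) puts the exponents of $g$ in the convex hull of $e_1,\dots,e_n$. Choose $\mu$ to clear their denominators too. On each path, $g$ becomes a polynomial with square $c\psi^2$, and hence equals $\pm\sqrt c\,\psi$. Let $\beta_i$ be the coefficient of $t_i$ in $g$. Then $\beta_i^2=c$, and $\beta_i=-\beta_j$ whenever $H_{ij}=-1$. Going around the cycle $1,2,3,4,5,1$ gives $\beta_1=-\beta_1$. Thus $c=0$. ∎

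### C. Descriptions Over Arbitrary Cones

For a family of patterns $\mathcal F\subseteq\Sigma$, define
$$\nu(\mathcal F):=\#\{(a,b):\ a\le b,\text{ and some }\sigma\in\mathcal F\text{ contains both }a\text{ and }b\}.$$
This counts the independent entries of $Q$ that occur in the matrices $Q[\sigma]$ with $\sigma\in\mathcal F$. We state the key step for subsets of $\mathcal Q_c$, because Section V needs that generality. Put $\hat h(x):=h_n(x_++x_-)$.

**Proposition 1.** Let $n\ge5$, and let $\mathcal Q\subseteq\mathcal Q_c$ have a description over cones of dimensions $r_1,\dots,r_N$. Suppose that for every scaling $S$ and every $\eta>0$ there are $Q\in\mathcal Q$ and $Y\succeq0$ with
$$x^\top(Q+Y)x=\hat h(Sx)+\eta\|Sx\|^2\quad\text{for all }x\in\Gamma. \tag{5}$$
Then $\Sigma=\mathcal F_1\cup\dots\cup\mathcal F_N$ for some families with $\nu(\mathcal F_j)\le r_j$.

*Proof.* Apply Lemma 1 with $\Omega=\Gamma$. Let $E_\sigma$ be the diagonal projection onto the coordinates in $\sigma$. Replace each function $f$ on $\Gamma$ by the map
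$$\mathbb R^{2n}_{>0}\to\mathbb R^\Sigma,\qquad t\mapsto\big(f(E_\sigma t)\big)_{\sigma\in\Sigma}.$$
This operation is linear and preserves squares and nonnegativity. It does not increase $\dim W_j$.

Scalings commute with each $E_\sigma$. By (5), Lemma 2 therefore applies with $q_\sigma(t)=\hat h(E_\sigma t)$ and $q'_\sigma(t)=\|E_\sigma t\|^2$. We obtain (3), where the vector-valued signomial $\bar p_j$ has at most $r_j$ terms.

Fix $\sigma$. The entry $q_\sigma$ is the form $h_n$ in the variables $t_a$ with $a\in\sigma$, listed by neuron. Each summand in entry $\sigma$ of (3) lies between $0$ and $q_\sigma$, so Lemma 3 applies to it. Compare the coefficients of $t_a^2$ for some $a\in\sigma$. The squares contribute nothing, and hence
$$\sum_jc(\bar p_{j,\sigma})=1.$$
It follows that the families $\mathcal F_j:=\{\sigma:c(\bar p_{j,\sigma})\ne0\}$ cover $\Sigma$.

Every entry of $H$ is nonzero. By Lemma 3(a), the monomial $t_at_b$ therefore has a nonzero coefficient in $\bar p_j$ whenever $a,b\in\sigma\in\mathcal F_j$. So $\bar p_j$ has at least $\nu(\mathcal F_j)$ terms, and $\nu(\mathcal F_j)\le r_j$. ∎

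**Theorem 1.** Let $n\ge5$. There are cones of dimensions $r_1,\dots,r_N$ over which $\mathcal M_c$ has a description if and only if $\Sigma$ is covered by families $\mathcal F_1,\dots,\mathcal F_N$ with $\nu(\mathcal F_j)\le r_j$.

*Proof.* ($\Leftarrow$) The requirement that $Q[\sigma]\in COP^n$ for all $\sigma\in\mathcal F_j$ defines a closed convex semialgebraic cone in $\nu(\mathcal F_j)$ entries of $Q$. Pad it with zero coordinates to reach dimension $r_j$. Together these $N$ requirements define $\mathcal Q_c$.

($\Rightarrow$) The right side of (5) is a quadratic form that is nonnegative on $\Gamma$. Its matrix is therefore in $\mathcal Q_c$, and Proposition 1 applies with $Y=0$. ∎

**Corollary 1.** For $n\ge5$, the cone $COP^n$ has no description over finitely many cones of dimension less than $\binom{n+1}2$. In particular, it has none over copositive cones of smaller order.

*Proof.* Using such a description once for each pattern would describe $\mathcal Q_c$ over cones of dimension less than $\binom{n+1}2$. But every nonempty family has $\nu(\mathcal F)\ge\binom{n+1}2$. This contradicts Theorem 1. ∎

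### D. Descriptions by Copositivity Conditions

Two more facts are needed to pass from Theorem 1 to criterion (1). The first limits the number of patterns that fit into a given dimension. It is close to the theorem of Frankl, Füredi and Kalai on colored complexes [18].

**Lemma 4.** If $\mathcal F\subseteq\Sigma$ is nonempty and $\nu(\mathcal F)\le\binom{k+1}2$, then $k\ge n$ and $|\mathcal F|\le2^{k-n}$.

*Proof.* See Appendix B. ∎

The second fact shows that copositive cones attain this limit. A *subcube of dimension $\delta$* is a family of $2^\delta$ patterns obtained by fixing the choices at $n-\delta$ neurons. The following is a special case of the completion theorem in [14], and we include a short proof.

**Lemma 5.** Let $\mathcal F$ be a subcube of dimension $\delta$, and let $J$ be the union of its patterns, so $|J|=n+\delta$. Then $Q[\sigma]\in COP^n$ for all $\sigma\in\mathcal F$ if and only if $Q[J]$ can be made copositive by changing the entries $Q_{i,n+i}=Q_{n+i,i}$ of the $\delta$ free neurons.

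*Proof.* ($\Leftarrow$) Each $Q[\sigma]$ is a principal submatrix of $Q[J]$ that avoids the changed entries.

($\Rightarrow$) Set $Q_{i,n+i}=\sqrt{Q_{ii}Q_{n+i,n+i}}$ for each free neuron. By treating $Q+\eta I$ and letting $\eta\to0$, we may assume that $Q[J]$ has positive diagonal. After scaling, the diagonal entries and the new entries all equal 1. The form is then affine along $e_i-e_{n+i}$. From any nonnegative $x$ we can move along this line, without increasing the form, until $x_i$ or $x_{n+i}$ vanishes. Doing so for each free neuron leads to a nonnegative point supported on a pattern of $\mathcal F$, where the form is nonnegative. ∎

**Theorem 2.** Let $n\ge5$. The set $\mathcal M_c$ has a description over $COP^{k_1},\dots,COP^{k_N}$ if and only if (1) holds. Moreover, (1) is necessary for a description over any cones of dimensions at most $\binom{k_1+1}2,\dots,\binom{k_N+1}2$.

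*Proof.* ($\Leftarrow$) Discard the orders below $n$ and put $\delta_j=\min(k_j-n,n)$. Then $\sum_j2^{\delta_j}\ge2^n$. Sort the $\delta_j$ in decreasing order, and number the patterns in binary from $0$ to $2^n-1$. Cut this list into consecutive blocks of lengths $2^{\delta_1},2^{\delta_2},\dots$ until it is exhausted. Each block starts at a multiple of its length, so it fits inside the list and is a subcube. By Lemma 5, block $j$ is handled by one copositivity condition of order $n+\delta_j$ with $\delta_j$ auxiliary variables. Pad the matrix with zeros to reach order $k_j$.

($\Rightarrow$) Theorem 1 gives a cover of $\Sigma$ with $\nu(\mathcal F_j)\le\binom{k_j+1}2$. By Lemma 4,
$$2^n\le\sum_j|\mathcal F_j|\le\sum_{j:\,k_j\ge n}2^{k_j-n}.\qquad∎$$

The assumption $n\ge5$ cannot be dropped, since LMIs alone suffice for $n\le4$ by [8]. At $k=n$, Theorem 2 shows that the count $2^n$ in [1] is optimal. At $k=2n$, the construction in Lemma 5 is the set $\mathcal M_{12}$ of [1], and it resembles the completely positive formulation in [19]. The numerical gap between $\mathcal M_{12}$ and $\mathcal M_c$ reported in [1, Section VI-A] is therefore caused by relaxing the copositivity conditions.

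### E. Descriptions of the Incremental QCs

For an incremental pair $(v,w)$, use the coordinates $(a,b):=(w,v-w)$. The set of all incremental pairs becomes
$$Z:=\{(a,b)\in\mathbb R^{2n}:\ a_ib_i\ge0\ \text{ for all } i\in[n]\}.$$
Indeed, the slope restriction gives $a_ib_i\ge0$. Conversely, values $a_i,b_i\ge0$ are attained by $(\bar v_i,\hat v_i)=(a_i,-b_i)$, and their negatives are attained by exchanging the two inputs.

The set $Z$ also consists of the input/output pairs of $n$ independent gains in $[0,1]$. Thus $\mathcal M_c^{inc}$ is the set of full-block circle criterion multipliers for this sector; compare [6].

**Theorem 3.** For $n\le2$, the set $\mathcal M_c^{inc}$ has an LMI description. For $n\ge3$, every description of $\mathcal M_c^{inc}$ uses a cone of dimension at least $\binom{n+3}2$, which is the dimension of $COP^{n+2}$.

*Proof.* The set $Z$ is a finite union of orthants of $\mathbb R^{2n}$. For $n\le2$, nonnegativity on each orthant is an LMI condition by [8].

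Let $n\ge3$. Define an injective linear map $T:\mathbb R^{n+2}\to\mathbb R^{2n}$ by
$$(a_1,b_1)=(t_1,t_3),\qquad(a_i,b_i)=(t_2,t_{i+2})\quad\text{for }i=2,\dots,n.$$
It maps the nonnegative orthant into $Z$. We claim that $h_{n+2}(t)\ge0$ whenever $Tt\in Z$. With $u=t_5+\dots+t_{n+2}$, direct expansion gives
$$h_{n+2}(t)=(t_1-t_3+t_4-u)^2+4t_1t_3+t_2^2+2t_2(t_4+u)-2t_2(t_1+t_3).$$
If $t_2(t_1+t_3)\le0$, then every summand is nonnegative. Otherwise we may change the sign of $t$ so that $t_2>0$ and $t_1+t_3>0$. Then $Tt\in Z$ forces $t\ge0$, and the claim follows from copositivity.

The set $\{t:Tt\in Z\}$ is invariant under scalings. Hence, for any scaling $S$ and any $\eta>0$, the form
$$h_{n+2}(St)+\eta\|St\|^2 \tag{6}$$
is positive at its nonzero points. Extend this form from the range of $T$ to $\mathbb R^{2n}$, and add a large multiple of the squared distance to that range. By compactness of the unit vectors in $Z$, the result is nonnegative on $Z$.

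Let $\mathcal Q$ consist of all $T^\top QT$ for which the form of $Q$ is nonnegative on $Z$. This is a linear image of $\mathcal M_c^{inc}$, so it inherits any description. Its members are copositive, and they include all the forms (6).

Lemmas 1 and 2, with $\Omega=\mathbb R^{n+2}_{>0}$ and $\ell=1$, now give a decomposition (3) of $h_{n+2}$. By Lemma 3, some $\bar p_j$ has $c(\bar p_j)\ne0$ and contains all $\binom{n+3}2$ quadratic monomials. The corresponding cone has at least this dimension. ∎

## IV. Related Extensions

The leaky ReLU, and more generally any repeated activation with slopes $\alpha\ne\beta$ on the two sides of the origin, has a complete set congruent to $\mathcal M_c$ [1, Corollary 2]. Theorems 1 and 2 therefore apply to it without change.

Next consider the groupwise Householder activation, which includes MaxMin. Its input is split into $n$ groups $v_1,\dots,v_n$, each with a unit vector $u_i$. Group $i$ is left unchanged if $u_i^\top v_i\ge0$, and is multiplied by $I-2u_iu_i^\top$ otherwise. For one group, [1] describes the complete set by two LMIs and conjectures that a similar construction handles several groups. The next result gives such a construction and shows that LMIs alone fail from five groups on.

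**Corollary 2.** The complete set of QCs for a Householder activation with $n$ groups has a description over $K_1,\dots,K_N$ if and only if $\mathcal M_c$ for $n$ neurons does.

*Proof.* Write $v_i=(x_i-x_{n+i})u_i+z_i$ with $x\in\Gamma$ and $z_i\perp u_i$. The output of group $i$ is $(x_i+x_{n+i})u_i+z_i$. So the graph is the image of $\Gamma\times\mathbb R^\ell$, for a suitable $\ell$, under an injective linear map $T$. For a candidate matrix $M$, partition
$$T^\top MT=\begin{bmatrix}A&B\\B^\top&C\end{bmatrix}$$
conformably with $(x,z)$.

($\Leftarrow$) It suffices to show that $M$ defines a valid QC exactly when some $Y$ satisfies
$$\begin{bmatrix}Y&B\\B^\top&C\end{bmatrix}\succeq0,\qquad A-Y\in\mathcal Q_c.$$
These conditions clearly imply validity. Conversely, validity gives $C\succeq0$ and $B^\top x\in\operatorname{range}C$ for all $x\in\Gamma$. Since $\Gamma$ spans $\mathbb R^{2n}$, the choice $Y=BC^\dagger B^\top$ satisfies the LMI. Minimizing the form over $z$ gives $A-Y\in\mathcal Q_c$.

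($\Rightarrow$) Since $T$ is injective, the linear map $M\mapsto A$ takes the complete set onto $\mathcal Q_c$. ∎

## V. Performance Analysis With ReLU QCs

A proper subset of $\mathcal M_c$ might have a shorter description and still give the same gain bounds. This section rules that out.

Let $n\ge5$ and $E:=(nI-H)^{1/2}$, which exists because $\|H\|\le n$. For scalings $S_+,S_-$ of size $n$, consider the static interconnection with input $d$ and output $e$:
$$v=(I-S_-^{-1}S_+)w+S_-^{-1}d,\qquad e=E(2S_+w-d),\qquad w=\Phi(v). \tag{7}$$
For this system, the test in [1, Theorem 6] certifies the gain bound $\gamma$ with a QC matrix $M$ if
$$\|e\|^2-\gamma^2\|d\|^2+\begin{bmatrix}v\\w\end{bmatrix}^\top M\begin{bmatrix}v\\w\end{bmatrix}<0\quad\text{for all }(w,d)\ne0. \tag{8}$$
In (8), $v$ and $e$ are given by the two linear equations of (7).

**Theorem 4.** Every system (7) is well-posed and has induced $\ell_2$ gain $\sqrt n$. For every $\gamma>\sqrt n$, some $M\in\mathcal M_c$ satisfies (8).

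Suppose $\mathcal M\subseteq\mathcal M_c$ has a description over cones of dimensions at most $\binom{k_j+1}2$, where the $k_j$ violate (1). Then there are scalings $S_\pm$ and a number $\gamma>\sqrt n$ for which no $M\in\mathcal M$ satisfies (8).

*Proof.* The first equation of (7) reads $d=S_+x_+-S_-x_-$. Its unique solution in $\Gamma$ is given by $S_+x_+=\Phi(d)$ and $S_-x_-=\Phi(-d)$. Hence the system is well-posed and $e=E|d|$, with the absolute value taken entrywise. Thus
$$\|e\|^2=n\|d\|^2-h_n(|d|)\le n\|d\|^2,$$
with equality at $d=(1,1,0,\dots,0)$. So the gain is $\sqrt n$.

The map $(w,d)\mapsto x$ is a linear bijection. Let $Q_\gamma$ be the matrix of $\gamma^2\|d\|^2-\|e\|^2$ in the coordinates $x$, and let $Q$ correspond to $M$. Then (8) says that $Q\prec Q_\gamma$. With $S=\operatorname{diag}(S_+,S_-)$ we have
$$x^\top Q_\gamma x=\hat h(Sx)+(\gamma^2-n)\|Sx\|^2\quad\text{on }\Gamma.$$
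For $\gamma>\sqrt n$ and small $\epsilon>0$, the matrix $Q=Q_\gamma-\epsilon I$ therefore lies in $\mathcal Q_c$ and satisfies (8).

Finally, suppose $\mathcal M$ contained a solution of (8) for all $S_\pm$ and all $\gamma>\sqrt n$. Then (5) would hold with $Y=Q_\gamma-Q$ and $\eta=\gamma^2-n$. Proposition 1 and Lemma 4 would give (1), a contradiction. ∎

## VI. Example

Take $n=5$. Theorem 2 gives the following values.

| Order $k$ | $\le4$ | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|
| Dimension of $COP^k$ | $\le10$ | 15 | 21 | 28 | 36 | 45 | 55 |
| Patterns covered by one cone | 0 | 1 | 2 | 4 | 8 | 16 | 32 |
| Least number of conditions | none suffices | 32 | 16 | 8 | 4 | 2 | 1 |

Orders can also be mixed. Six conditions of orders $9,8,7,6,5,5$ describe $\mathcal M_c$, because $16+8+4+2+1+1=32$. If any one of them is removed, then no choice of affine maps, auxiliary variables and LMIs recovers the set. By Theorem 4, every valid class of QCs built from the remaining five conditions fails to certify the exact gain $\sqrt5$ of some system (7).

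## VII. Conclusions

For five or more neurons, inequality (1) characterizes the lists of copositivity orders that, together with LMIs, can describe all ReLU QCs. In particular, the $2^n$ conditions of order $n$ in [1] can be made fewer only by making them larger, and each additional unit of order saves exactly a factor of two. Other semialgebraic cones of the same dimensions do no better.

The complete incremental set has no LMI description from three neurons on. The least copositivity order that describes it lies between $n+2$ and $2n$, and its exact value remains open. Our results concern exact descriptions and exact gain bounds, and they do not estimate the size of the gap in Theorem 4.

## Appendix

### A. Proof of Lemma 1

Let $K_0$ be the positive semidefinite cone in Definition 1, and let $\Xi$ be the convex set of feasible pairs $\xi=(Q,y)$. Choose $\xi^*$ in the relative interior of $\Xi$. For $j=0,\dots,N$, let $K_j'$ be the face of $K_j$ that contains $L_j(\xi^*)$ in its relative interior. This face equals $K_j\cap\operatorname{span}K_j'$, so it is semialgebraic.

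Every segment from a point of $\Xi$ to $\xi^*$ extends beyond $\xi^*$ within $\Xi$. Hence $L_j(\Xi)\subseteq K_j'$. The constraints $L_j(\xi)\in K_j'$ therefore define $\Xi$, and they satisfy the relative interior form of Slater's condition.

Fix $x\in\Omega$. The linear function $\xi\mapsto x^\top Qx$ has an infimum $c\ge0$ on $\Xi$. Conic duality gives elements $b_j$ of the dual cones of the $K_j'$ such that
$$x^\top Qx=c+\sum_{j=0}^N\langle b_j,L_j(\xi)\rangle\quad\text{for all }\xi\in\Xi. \tag{9}$$
The face $K_0'$ has the form $\{X\succeq0:\Pi X\Pi=X\}$ for an orthogonal projection $\Pi$. Replacing $b_0$ by $\Pi b_0\Pi$ preserves (9) and makes $b_0\succeq0$.

All these requirements on $(x,c,b_0,\dots,b_N)$ are semialgebraic. So we may select $c$ and the $b_j$ as semialgebraic functions of $x$.

For $j\ge1$, let $W_j$ be the span of the $r_j$ entries of $b_j(x)$. Then $p_j(x):=\langle b_j(x),L_j(\xi)\rangle$ is a nonnegative element of $W_j$. Let $V$ be the span of $\sqrt{c(x)}$, the entries of $b_0(x)^{1/2}$, and the coordinates of $x$. Each of
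$$c(x),\qquad x^\top Yx,\qquad\langle b_0(x),L_0(\xi)\rangle=\big\|L_0(\xi)^{1/2}b_0(x)^{1/2}\big\|_F^2$$
is a sum of squares of elements of $V$. Diagonalizing the Gram matrix of their total reduces the number of squares to $s=\dim V$. ∎

### B. Proof of Lemma 4

Identify each pattern $\sigma$ with the set $\sigma\cap[n]$. For $I\subseteq[n]$, let $\tau_I(\mathcal F)$ be the number of distinct sets $A\cap I$ with $A\in\mathcal F$. Grouping the entries of $Q$ by neuron gives
$$\nu(\mathcal F)=\sum_{|I|\in\{1,2\}}\tau_I(\mathcal F).$$

A family is *down-closed* if it contains every subset of each of its members. We use two classical results.

- *Down-compression* [20], [21]. Every family can be replaced by a down-closed family of the same size without increasing any $\tau_I$.
- *Kruskal–Katona theorem* (see [22]). Let $\delta\ge0$ be an integer. A down-closed family with at most $\binom\delta2$ sets of size two has at most $\binom\delta i$ sets of size $i$, for every $i\ge3$.

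By the first result, we may assume that $\mathcal F$ is down-closed. Then $\tau_I(\mathcal F)$ is the number of members contained in $I$. If $\mathcal F$ has $a$ singletons and $b$ pairs, then
$$\nu(\mathcal F)=(n+a)+\left[\binom n2+(n-1)a+b\right]=\binom{n+1}2+na+b.$$
The hypothesis therefore gives $\delta:=k-n\ge0$ and
$$na+b\le n\delta+\binom\delta2+\delta. \tag{10}$$

If $a\le\delta$, then $|\mathcal F|\le2^a\le2^\delta$, as required.

Otherwise $\delta<a\le n$, so $(n-1)(a-\delta)\ge\delta$. Rearranging (10) gives
$$a+b\ \le\ \binom\delta2+2\delta-(n-1)(a-\delta)\ \le\ \binom\delta2+\delta.$$
In particular $b<\binom\delta2$, and the Kruskal–Katona theorem applies. Hence
$$|\mathcal F|\ \le\ 1+(a+b)+\sum_{i\ge3}\binom\delta i\ \le\ 2^\delta.\qquad∎$$
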